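# A Short Proof of the Convergence Rates of Spatial Regression with Partial Differential Equation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the mean squared error rates of Arnone, Kneip, Nobile and Sangalli (2022) for spatial regression with partial differential equation (PDE) regularization. As in that work, the domain is planar and bounded, the boundary values of the field are known, and the operator satisfies an $H^2$ estimate. The proof rests on one identity, which writes the square of a function as an integral of the mixed derivative of that square. Let $\lambda_n$ be the smoothing parameter, and let $d_n$ be the discrepancy of the data locations from a distribution with density bounded below. If $d_n^2=O(\lambda_n)$, the rate is $n^{-2/3}$ for an $H^2$ field and $\lambda_n=n^{-2/3}$. It is $n^{-4/5}$ for $\lambda_n=n^{-2/5}$ if the PDE misfit is also in $H^2$ and vanishes on the boundary. The earlier result requires $d_n=o(\lambda_n)$ and loses an arbitrarily small power of $n$. Both rates carry over to linear finite elements on a convex polygon, provided that the operator and its adjoint are coercive and $H^2$-regular, and the data lie at the interior vertices of a quasi-uniform triangulation.

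**Key words and phrases:** Discrepancy, finite elements, penalized least squares, smoothing, spatial statistics.

## 1. Introduction

Spatial regression with PDE regularization (SR-PDE) estimates a field $f_0$ on a planar domain from $n$ noisy point values, by penalizing the misfit of an elliptic equation $Lf=u$ (Azzimonti et al. (2014, 2015)). Its consistency was established by Arnone et al. (2022), hereafter AKNS. Their main result, Theorem 3, assumes exact Dirichlet data, $H^2$ regularity of $L$, and a discrepancy $d_n$ of the data locations that is $o(\lambda_n)$. For every $\delta>0$, it bounds the mean squared error (MSE) by $O(n^{-2/3+\delta})$ when $f_0\in H^2$. The bound becomes $O(n^{-4/5+\delta})$ when $Lf_0-u$ is also in $H^2$ and vanishes on the boundary.

Their proof has two demanding parts. Sums over the data are compared with integrals through a quadrature lemma of Cox (1984), which is quoted without proof. The noise is then estimated in the dual of a fractional Sobolev space, by interpolation, and this is where $\delta$ enters.

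Other approaches to such estimators are spectral. Utreras (1988) and Chen, Tuo and Zhang (2018) treat thin-plate splines, and Chen, Zhang and Zou (2022) treat general source problems. These arguments combine sampling inequalities, eigenvalue growth and the min-max principle. Theorem 2.3 of the last paper, applied to $L^{-1}$, already gives the first rate without $\delta$, in the empirical norm. It concerns quasi-uniform locations, however, and small discrepancy does not imply quasi-uniformity. Doumèche (2026) and Gogolashvili (2026) obtain minimax rates for related estimators through effective dimensions, with random locations and an additional Sobolev or kernel penalty.

Our argument replaces these tools by one observation. If $v\in H^2$ vanishes on the boundary, then $v^2$ vanishes there together with its gradient. Hence $v^2$ can be extended by zero and recovered from its mixed derivative, with no boundary terms, whatever the shape of the domain. Evaluated at a point, the resulting identity controls the variance. Integrated against the design, it compares the empirical and $L^2$ norms. Only Green's formula and the Riesz representation theorem are needed after that. We obtain Theorem 3 of AKNS with $\delta=0$, under the weaker design condition $d_n^2=O(\lambda_n)$.

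The ingredients have a history. Integration by parts against a discrepancy function is the device of Hlawka (1961) and Zaremba (1968). The pointwise bound is Agmon's inequality (Agmon (1965)), and deriving it from a mixed derivative is classical. The closest model for the overall scheme is the analysis of univariate smoothing splines by Eggermont and LaRiccia (2009, Chap. 13), which uses a $\lambda$-dependent norm, its reproducing kernel and a quadrature inequality. The split into bias and noise, and the use of Green's formula for the bias, follow AKNS. Our contribution is to draw both required inequalities from a single identity on a general planar domain, and to work in the empirical energy norm, so that the error equations contain no quadrature remainder.

Section 2 sets up the problem, and Section 3 proves the main result, Theorem 3. Sections 4 and 5, which are not needed for that proof, transfer the argument to the finite-element estimator. Section 6 discusses the scope of the results. Theorems are numbered as their counterparts in AKNS.

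## 2. SR-PDE: The Infinite-Dimensional Estimation Problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain; this includes the $C^2$ domains of AKNS. Functions in $H^2(\Omega)$ are continuous on $\bar\Omega$. Put
$$V_\gamma=\{v\in H^2(\Omega):v|_{\partial\Omega}=\gamma\},$$
so that $V_0=H^2(\Omega)\cap H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|v\|_{H^2}^2=\sum_{|\alpha|\le2}\|D^\alpha v\|^2$.

The data are $z_i=f_0(\mathbf p_i)+\varepsilon_i$, $i=1,\dots,n$. Here $f_0\in V_\gamma$, the locations $\mathbf p_i\in\Omega$ are fixed, and the errors are uncorrelated, with mean zero and variance $\sigma^2$. Let
$$(v_1,v_2)_n=\frac1n\sum_{i=1}^n v_1(\mathbf p_i)v_2(\mathbf p_i),$$
with seminorm $\|\cdot\|_n$. The same notation applies to the vectors $z$ and $\varepsilon$.

The operator and its formal adjoint are
$$Lv=-\operatorname{div}(\mathbf K\nabla v)+\mathbf b\cdot\nabla v+cv,\qquad L^*v=-\operatorname{div}(\mathbf K\nabla v)-\operatorname{div}(\mathbf bv)+cv,$$
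where $\mathbf K$ is bounded, symmetric and uniformly positive definite, and $c\ge0$. As in AKNS, the coefficients are taken regular enough that $L$ and $L^*$ are bounded from $H^2$ to $L^2$ and Green's formula holds:
$$(g,Lv)=(L^*g,v)-\int_{\partial\Omega}g\,\mathbf K\nabla v\cdot\boldsymbol\nu,\qquad g\in H^2(\Omega),\ v\in V_0. \tag{2.1}$$
Here $\boldsymbol\nu$ is the outer normal. Lipschitz $\mathbf K$ and $\mathbf b$ and bounded $c$ suffice. We also keep the regularity hypothesis of AKNS.

**Assumption 1.** *There is a constant $C_L$ such that $\|v\|_{H^2}\le C_L\|Lv\|$ for all $v\in V_0$.*

Given $u\in L^2(\Omega)$ and $\lambda=\lambda_n>0$, the SR-PDE estimator is
$$\hat f=\operatorname*{argmin}_{f\in V_\gamma}\ \|f-z\|_n^2+\lambda\|Lf-u\|^2. \tag{2.2}$$
We denote the misfit of the true field by $g_0=Lf_0-u$.

### 2.1. Well-posedness and decomposition of the error

By Assumption 1, $V_0$ is a Hilbert space under
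$$(v_1,v_2)_\lambda=(v_1,v_2)_n+\lambda(Lv_1,Lv_2).$$
Its norm satisfies $\|Lv\|\le\lambda^{-1/2}\|v\|_\lambda$. The Riesz theorem gives deterministic $k_1,\dots,k_n,\mathcal B\in V_0$ such that
$$(k_i,v)_\lambda=v(\mathbf p_i),\qquad(\mathcal B,v)_\lambda=\lambda(g_0,Lv)\qquad\text{for all }v\in V_0. \tag{2.3}$$
Put $\hat w=n^{-1}\sum_i\varepsilon_ik_i$. At $f=f_0+v$, the criterion in (2.2) equals $\|v\|_\lambda^2-2(\hat w-\mathcal B,v)_\lambda$ plus a term that does not depend on $v$. The minimizer therefore exists, is unique, and satisfies
$$\hat f-f_0=\hat w-\mathcal B. \tag{2.4}$$
In particular, $\mathcal B=f_0-\mathbb E\hat f$ is the bias.

## 3. Consistency of the Estimator: Infinite-Dimensional Problem

Write $\mathbf p\le\mathbf s$ when the inequality holds in both coordinates, and let $F_n(\mathbf s)=n^{-1}\#\{i:\mathbf p_i\le\mathbf s\}$. For a distribution function $F$, set $d_n=\sup_{\mathbf s\in\Omega}|F(\mathbf s)-F_n(\mathbf s)|$.

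**Assumption 2.** *$F$ has a density that is at least $\kappa>0$ on $\Omega$, and $d_n^2\le D\lambda_n$ for some constant $D$ and all $n$.*

This is implied by Assumptions 1 and 2 of AKNS, on which their Theorem 3 rests. Those assumptions ask for a smooth density bounded above and below, and for $\lambda_n\to0$ and $d_n/\lambda_n\to0$.

Set $C_0=3C_L$ and $C_1^2=\max(2/\kappa,\ C_0^2D/\kappa^2)$.

**Lemma 1.** *Let Assumption 1 hold. Take $v\in V_0$ and $q=2(v_xv_y+v\,v_{xy})$, and extend both by zero outside $\Omega$. Then*
$$v(\mathbf p)^2=\int_\Omega q(\mathbf s)\,\mathbf 1\{\mathbf p\le\mathbf s\}\,d\mathbf s\quad\text{for all }\mathbf p\in\mathbb R^2, \tag{3.1}$$
$$\|v\|_\infty^2\le\int_\Omega|q|\le C_0\|v\|\,\|Lv\|. \tag{3.2}$$

*Proof.* Choose $\varphi_j\in C_c^\infty(\Omega)$ converging to $v$ in $H^1(\Omega)$. For any $\phi\in H^1(\Omega)$, the products $\varphi_j\phi$ have compact support in $\Omega$ and converge to $v\phi$ in $W^{1,1}(\Omega)$. So the zero extension of $v\phi$ lies in $W^{1,1}(\mathbb R^2)$, and its gradient is the zero extension of $\phi\nabla v+v\nabla\phi$. Taking $\phi=v$ and then $\phi=v_x$ shows that $(v^2)_{xy}=q$ on all of $\mathbb R^2$, in the sense of distributions.

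Every $\theta\in C_c^\infty(\mathbb R^2)$ satisfies $\theta(\mathbf p)=\int_{\mathbf s\ge\mathbf p}\theta_{xy}(\mathbf s)\,d\mathbf s$. Apply this to mollifications of $v^2$. They converge pointwise, since $v^2$ is continuous, and their mixed derivatives converge to $q$ in $L^1$. This proves (3.1), and with it the first inequality in (3.2).

Finally, $\|\nabla v\|^2=-(v,\Delta v)$, so
$$\int_\Omega|q|\le\|\nabla v\|^2+2\|v\|\|v_{xy}\|\le\|v\|\big(\|\Delta v\|+2\|v_{xy}\|\big)\le3\|v\|\|v\|_{H^2}.$$
Assumption 1 completes the proof. ∎

**Lemma 2.** *Under Assumptions 1 and 2, every $v\in V_0$ satisfies*
$$\|v\|\le C_1\|v\|_\lambda,\qquad\|v\|_\infty^2\le C_0C_1\lambda^{-1/2}\|v\|_\lambda^2. \tag{3.3}$$

*Proof.* Integrate (3.1) in $\mathbf p$ against $F-F_n$. By Fubini's theorem and (3.2),
$$\kappa\|v\|^2-\|v\|_n^2\le\int v^2\,d(F-F_n)=\int_\Omega q(\mathbf s)\{F(\mathbf s)-F_n(\mathbf s)\}\,d\mathbf s\le C_0d_n\|v\|\|Lv\|.$$
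The right side is at most $\frac\kappa2\|v\|^2+\frac{C_0^2d_n^2}{2\kappa}\|Lv\|^2$. Hence
$$\|v\|^2\le\frac2\kappa\|v\|_n^2+\frac{C_0^2d_n^2}{\kappa^2}\|Lv\|^2\le C_1^2\|v\|_\lambda^2.$$
Inserting this bound and $\|Lv\|\le\lambda^{-1/2}\|v\|_\lambda$ into (3.2) gives the second inequality. ∎

### 3.1. The bias: infinite-dimensional estimator

**Theorem 1.** *Under Assumptions 1 and 2, $\|\mathcal B\|_\lambda\le\lambda^{1/2}\|g_0\|$. If $g_0\in V_0$, then also $\|\mathcal B\|_\lambda\le C_1\lambda\|L^*g_0\|$.*

*Proof.* By (2.3),
$$\|\mathcal B\|_\lambda^2=\lambda(g_0,L\mathcal B)\le\lambda^{1/2}\|g_0\|\|\mathcal B\|_\lambda.$$
If $g_0\in V_0$, the boundary term in (2.1) vanishes, and (3.3) gives
$$\|\mathcal B\|_\lambda^2=\lambda(L^*g_0,\mathcal B)\le C_1\lambda\|L^*g_0\|\|\mathcal B\|_\lambda.\qquad∎$$

### 3.2. The variance: infinite-dimensional estimator

**Theorem 2.** *Under Assumptions 1 and 2, $\mathbb E\|\hat w\|_\lambda^2\le C_0C_1\sigma^2/(n\sqrt\lambda)$.*

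*Proof.* By (2.3), $\|k_i\|_\lambda$ is the norm of the functional $v\mapsto v(\mathbf p_i)$. Thus (3.3) gives $\|k_i\|_\lambda^2\le C_0C_1\lambda^{-1/2}$. Since the errors are uncorrelated,
$$\mathbb E\|\hat w\|_\lambda^2=\frac{\sigma^2}{n^2}\sum_{i=1}^n\|k_i\|_\lambda^2\le\frac{C_0C_1\sigma^2}{n\sqrt\lambda}.\qquad∎$$

### 3.3. The MSE: infinite-dimensional estimator

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $f_0\in V_\gamma$. For every $n$,*
$$\mathbb E\|\hat f-f_0\|^2\le C_1^2\left(\lambda_n\|g_0\|^2+\frac{C_0C_1\sigma^2}{n\sqrt{\lambda_n}}\right). \tag{3.4}$$
*In particular, the MSE is $O(n^{-2/3})$ for $\lambda_n=n^{-2/3}$.*

*If moreover $g_0\in H^2(\Omega)$ and $g_0|_{\partial\Omega}=0$, the term $\lambda_n\|g_0\|^2$ may be replaced by $C_1^2\lambda_n^2\|L^*g_0\|^2$. The MSE is then $O(n^{-4/5})$ for $\lambda_n=n^{-2/5}$.*

*Proof.* By (2.4), (3.3) and $\mathbb E\hat w=0$,
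$$\mathbb E\|\hat f-f_0\|^2\le C_1^2\big(\|\mathcal B\|_\lambda^2+\mathbb E\|\hat w\|_\lambda^2\big).$$
Now apply Theorems 1 and 2. ∎

This contains Theorem 3 of AKNS. The exponents are those of Stone (1982) for smoothness two and four in the plane.

**Remark 1.** The other bias bounds of AKNS also follow. We have $\|\mathcal B\|\le C_1\|\mathcal B\|_\lambda$ and $\|\mathcal B\|_{H^2}\le C_L\lambda^{-1/2}\|\mathcal B\|_\lambda$, so only the case of $g_0\in H^2(\Omega)$ with nonzero boundary values remains. On a Lipschitz domain, $\|\phi\|_{L^2(\partial\Omega)}^2\le C\|\phi\|\|\phi\|_{H^1}$ (Brenner and Scott (2008, Thm. 1.6.6)). Together with $\|\nabla\mathcal B\|^2\le\|\mathcal B\|\|\Delta\mathcal B\|$, this gives
$$\|\nabla\mathcal B\|_{L^2(\partial\Omega)}^2\le C\|\mathcal B\|^{1/2}\|\mathcal B\|_{H^2}^{3/2}\le C\lambda^{-3/4}\|\mathcal B\|_\lambda^2.$$
Keeping the boundary term of (2.1) in the proof of Theorem 1 then yields $\|\mathcal B\|_\lambda\le C(\lambda+\lambda^{5/8})\|g_0\|_{H^2}$. Hence $\|\mathcal B\|=O(\lambda^{5/8})$ and $\|\mathcal B\|_{H^2}=O(\lambda^{1/8})$ as $\lambda\to0$.

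**Remark 2.** For $\lambda_n=n^{-2/3}$, Assumption 2 requires $d_n=O(n^{-1/3})$, in place of $d_n=o(n^{-2/3})$. Suppose that the locations are an i.i.d. sample from $F$, independent of the errors. The central limit theorem then rules out the stronger condition. The weaker one holds almost surely, because $d_n=O(\sqrt{\log\log n/n})$ (Kiefer (1961)). So Theorem 3 applies conditionally on almost every such design.

## 4. SR-PDE: The Finite-Element Estimation Problem

Let
$$a(v,\psi)=\int_\Omega(\mathbf K\nabla v\cdot\nabla\psi+\psi\,\mathbf b\cdot\nabla v+cv\psi).$$
In this section and the next, the following hypotheses replace Assumptions 1 and 2.

**Assumption 3.** *$\Omega$ is a convex polygon. The form $a$ is bounded on $H^1(\Omega)$ and coercive on $H^1_0(\Omega)$. Both $L$ and $L^*$ map $V_0$ onto $L^2(\Omega)$ and satisfy the inequality of Assumption 1.*

**Assumption 4.** *The locations $\mathbf p_1,\dots,\mathbf p_n$ are the interior vertices of a triangulation of $\Omega$ with mesh size $h$, and the family of these triangulations is quasi-uniform.*

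This covers the setting of Theorem 6 of AKNS, where $\mathbf b=\mathbf 0$ and the triangulation is a constrained Delaunay one. It also allows transport. For example, the conditions on $a$, $L$ and $L^*$ hold when $\mathbf K$ and $\mathbf b$ are Lipschitz, $c$ is bounded, and $c\ge\frac12\operatorname{div}\mathbf b$ (see Grisvard (1985, Thm. 3.2.1.2) for the regularity).

Let $V_{h,\gamma}$ consist of the continuous piecewise linear functions that equal $\gamma$ at the boundary vertices. The mixed method, system (4.2) of AKNS, finds $\hat f_h\in V_{h,\gamma}$ and $\hat g_h\in V_{h,0}$ such that, for all $v,\psi\in V_{h,0}$,
$$(\hat f_h,v)_n+\lambda a(v,\hat g_h)=(z,v)_n,\qquad a(\hat f_h,\psi)-(\hat g_h,\psi)=(u,\psi).$$
Define $L_h:H^1(\Omega)\to V_{h,0}$ by $(L_hv,\psi)=a(v,\psi)$ for all $\psi\in V_{h,0}$. The second equation, with $\psi=L_hv$, gives
$$a(v,\hat g_h)=(\hat g_h,L_hv)=(L_h\hat f_h-u,L_hv).$$
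Thus $\hat f_h$ is characterized by
$$(\hat f_h,v)_n+\lambda(L_h\hat f_h-u,L_hv)=(z,v)_n\qquad\text{for all }v\in V_{h,0}. \tag{4.1}$$

We use four textbook facts, valid under Assumptions 3 and 4 (Brenner and Scott (2008, Chaps. 4–5)). Below, $I_h$ is nodal interpolation, and constants do not depend on $n$, $\lambda$, $\sigma$, $f_0$ or $u$.

- **(F1)** Interpolation: $\|\phi-I_h\phi\|+h\|\phi-I_h\phi\|_{H^1}\le Ch^2\|\phi\|_{H^2}$ for $\phi\in H^2(\Omega)$.
- **(F2)** Inverse estimates: $\|v\|_{H^1}+\|v\|_\infty\le Ch^{-1}\|v\|$ for $v\in V_{h,0}$.
- **(F3)** Aubin–Nitsche: if $\phi\in V_0$, $v\in V_{h,0}$ and $a(\phi-v,\psi)=0$ for all $\psi\in V_{h,0}$, then $\|\phi-v\|\le Ch^2\|\phi\|_{H^2}$.
- **(F4)** Scaling: $n\asymp h^{-2}$, and $\|v\|_n\asymp\|v\|$ for $v\in V_{h,0}$.

## 5. Consistency of the Estimator: Finite-Element Problem

Equip $V_{h,0}$ with the inner product $(v_1,v_2)_{\lambda,h}=(v_1,v_2)_n+\lambda(L_hv_1,L_hv_2)$. By (F4), $\|v\|\le C\|v\|_{\lambda,h}$. We transfer (3.2) to $V_{h,0}$ by comparison with a continuous problem, a standard device (see Heywood and Rannacher (1982)).

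**Lemma 3.** *Let Assumptions 3 and 4 hold. For $v\in V_{h,0}$, let $\tilde v\in V_0$ solve $L\tilde v=L_hv$. Then*
$$\|\tilde v\|\le C\|v\|,\qquad\|v\|_\infty^2\le C\|v\|\|L_hv\|.$$

*Proof.* By (F2), $\|L_hv\|^2=a(v,L_hv)\le Ch^{-2}\|v\|\|L_hv\|$, so $h^2\|L_hv\|\le C\|v\|$. Since $a(\tilde v-v,\psi)=0$ for $\psi\in V_{h,0}$, (F3) gives
$$\|\tilde v-v\|\le Ch^2\|L_hv\|\le C\|v\|.$$
This proves the first claim. Next, (F1) and (F2) give
$$\|v\|_\infty\le\|I_h\tilde v\|_\infty+Ch^{-1}\|v-I_h\tilde v\|\le\|\tilde v\|_\infty+Ch\|L_hv\|.$$
Square this inequality, apply (3.2) to $\tilde v$, and use $h^2\|L_hv\|\le C\|v\|$ again. ∎

To decompose the error, let $r\in V_{h,0}$ solve $a(r,\psi)=a(f_0-I_hf_0,\psi)$ for all $\psi\in V_{h,0}$, and put $f_h=I_hf_0+r\in V_{h,\gamma}$. Coercivity and (F1) give $\|r\|_{H^1}\le Ch\|f_0\|_{H^2}$. Since $f_h-f_0=r$ at the data locations, (F1) and (F4) yield
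$$\|f_h-f_0\|_n+\|f_h-f_0\|\le Cn^{-1/2}\|f_0\|_{H^2}. \tag{5.1}$$
Moreover, $(L_hf_h,\psi)=a(f_0,\psi)=(Lf_0,\psi)$ for $\psi\in V_{h,0}$. Equation (4.1) therefore reads
$$(\hat f_h-f_h,v)_{\lambda,h}=(\varepsilon,v)_n-\{(f_h-f_0,v)_n+\lambda(g_0,L_hv)\}.$$
It has the unique solution $\hat f_h=f_h+\hat w_h-\beta_h$, where $\hat w_h,\beta_h\in V_{h,0}$ represent the noise term and the term in braces, respectively. Here $\beta_h$ is deterministic and $\mathbb E\hat w_h=0$.

### 5.1. The bias: finite-element estimator

**Theorem 4.** *Under Assumptions 3 and 4, the bias $\mathcal B_h=f_0-\mathbb E\hat f_h$ satisfies*
$$\|\mathcal B_h\|_n+\|\mathcal B_h\|\le C\big(n^{-1/2}\|f_0\|_{H^2}+\lambda^{1/2}\|g_0\|\big).$$
*If $g_0\in V_0$, the term $\lambda^{1/2}\|g_0\|$ may be replaced by $\lambda\|L^*g_0\|$.*

*Proof.* We have $\mathcal B_h=f_0-f_h+\beta_h$, and
$$\|\beta_h\|_{\lambda,h}\le\|f_h-f_0\|_n+\sup_{\|v\|_{\lambda,h}=1}\lambda|(g_0,L_hv)|.$$
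The supremum is at most $\lambda^{1/2}\|g_0\|$. If $g_0\in V_0$, then $(g_0,L_hv)=(g_0,L\tilde v)=(L^*g_0,\tilde v)$, so Lemma 3 bounds the supremum by $C\lambda\|L^*g_0\|$. Conclude with (5.1) and (F4). ∎

### 5.2. The variance: finite-element estimator

**Theorem 5.** *Under Assumptions 3 and 4, $\mathbb E\|\hat w_h\|_n^2+\mathbb E\|\hat w_h\|^2\le C\sigma^2/(n\sqrt\lambda)$.*

*Proof.* Lemma 3 gives $\|v\|_\infty^2\le C\lambda^{-1/2}\|v\|_{\lambda,h}^2$ on $V_{h,0}$. So the representer $k_{i,h}$ of $v\mapsto v(\mathbf p_i)$ satisfies $\|k_{i,h}\|_{\lambda,h}^2\le C\lambda^{-1/2}$. Since $\hat w_h=n^{-1}\sum_i\varepsilon_ik_{i,h}$, we get $\mathbb E\|\hat w_h\|_{\lambda,h}^2\le C\sigma^2/(n\sqrt\lambda)$. Now apply (F4). ∎

### 5.3. The MSE: finite-element estimator

**Theorem 6.** *Let Assumptions 3 and 4 hold, and let $f_0\in V_\gamma$. For $\lambda_n=n^{-2/3}$,*
$$\mathbb E\|\hat f_h-f_0\|_n^2+\mathbb E\|\hat f_h-f_0\|^2=O(n^{-2/3}).$$
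*If $g_0\in V_0$ and $\lambda_n=n^{-2/5}$, the same quantity is $O(n^{-4/5})$.*

*Proof.* Add the squared bias from Theorem 4 to the variance from Theorem 5. ∎

## 6. Discussion

The identity (3.1) supplies both inequalities in (3.3), and these give the main theorem of AKNS directly. The same pointwise bound gives their finite-element rate, without the eigenvalue analysis and without the bias estimate of Azzimonti et al. (2014).

Under the assumptions stated above, the proofs also address three questions raised in Section 7 of AKNS. Theorem 3 removes the loss in the exponent. Theorem 4 improves the finite-element bias when $g_0\in V_0$. Theorem 6 establishes consistency with a transport term, for coercive operators. The simulations in Section 6.2 of AKNS report no gain from extra smoothness for the finite-element estimator. They use a disc and $\lambda_n\propto n^{-2/3}$, whereas our faster MSE rate concerns a fixed polygon and $\lambda_n=n^{-2/5}$. We have not repeated those experiments.

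The method has limits. It relies on dimension two, where the mixed derivative has the same order as $L$, and on the Dirichlet condition, which permits the extension by zero. The finite-element results keep the mesh tied to the data. All our results are upper bounds. Other boundary conditions, higher dimensions, and meshes chosen independently of the data are not treated here.
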